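# The Geometry of the Domain and the Solvability of Continuous Strong Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study set-valued strong vector equilibrium problems whose bifunction is jointly continuous, compact-valued, cone-convex in its second argument and zero on the diagonal. We prove that such a problem is solvable, for every closed convex pointed cone in every Hausdorff locally convex space, when its domain belongs to a class of compact convex sets that we call tame. In their weak topologies, the closed balls of strictly convex reflexive Banach spaces are tame, and so are the order intervals of $L^p$, $1\le p<\infty$, over a probability space. No monotonicity, separability or strictly positive functional is assumed. We also solve systems of such problems over an arbitrary index set, when each factor of the domain is compact, convex and metrizable. Some condition on the domain is necessary: a Hilbert space of dimension $2^{\aleph_0}$ contains convex bodies, arbitrarily close to its unit ball, on which an affine, monotone, weak-to-norm continuous vector variational inequality has no strong solution.

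**MSC:** 90C33; 49J40; 46B26

**Keywords:** strong vector equilibrium problem; vector variational inequality; locally nonconical set; weak compactness

## 1. Introduction

Let $K$ be a nonempty compact convex set, let $Y$ be a locally convex space ordered by a closed convex pointed cone $C$, and let $F:K\times K\to 2^Y$. The strong vector equilibrium problem asks for $x_0\in K$ such that

$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad\forall y\in K. \tag{1.1}$$

For $F(x,y)=\{T(x)(y-x)\}$, with linear operators $T(x)$, this is the strong vector variational inequality.

Suppose that $F$ is continuous, $C$-convex in $y$ and zero on the diagonal. Two special cases of (1.1) are then always solvable. If $Y=\mathbb R$, this follows from Fan's inequality [7]. If $F(x,y)=\{f(y)-f(x)\}$, it follows from the existence of efficient points in compact sets; see Borwein [5]. The general case is harder, because $-C\setminus\{0\}$ is rarely open and the sets used in a KKM argument need not be closed. Chen and Hou [6] raised the existence of strong solutions as an open problem.

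The existence theorems known to us rest mainly on one of three further hypotheses. The first is $C$-strong pseudomonotonicity, used by Fang and Huang [8], Kazmi and Khan [11], and Ram and Lal [15]. The last of these papers treats set-valued maps on arbitrary compact convex sets and is our starting point. For variational inequalities this hypothesis forces $T(x)$ to have rank at most one at interior points (Remark 2.5). The second hypothesis makes the KKM sets closed, either directly [8] or through strong cone semicontinuity, as in László [12]. Related KKM results are in [9]. The third is the existence of a continuous functional that is strictly positive on $C\setminus\{0\}$. It reduces (1.1) to a scalar problem; see Gong [10] and Bigi, Capătă and Kassay [4]. The positive cone of $\ell^2(\Gamma)$, with $\Gamma$ uncountable, has no such functional.

We ask whether all three hypotheses can be dropped, and show that the answer depends on the geometry of $K$. For continuous compact-valued $F$ as above, (1.1) is solvable for every cone when $K$ is tame (Theorem 3.2). This covers the ball of any Hilbert space in its weak topology. On the other hand, an arbitrarily small change of the ball can destroy this property, even for affine monotone variational inequalities (Theorem 5.1). For systems of problems, studied in their weak form by Ansari, Schaible and Yao [3], we obtain strong solutions for any index set and any cones, provided that the factors are compact, convex and metrizable (Theorem 4.1).

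When $K$ is metrizable, countably many positive functionals detect every violation of (1.1), and ordinary scalarization applies. The new content therefore lies in the nonmetrizable case. Our theorems require joint continuity, so they do not contain those of [15], which assume only semicontinuity.

Section 2 contains the definitions and the examples of tame sets. Section 3 proves existence on tame sets, and on unbounded sets under a coercivity condition. Section 4 treats systems, and Section 5 gives the counterexample.

## 2. Preliminaries

All vector spaces are real. Throughout, $K$ is a nonempty convex subset of a Hausdorff topological vector space, $Y$ is a Hausdorff locally convex space, and $C\subset Y$ is a closed convex cone with $C\cap(-C)=\{0\}$. The interior of $C$ may be empty. We write $2^Y$ for the family of nonempty subsets of $Y$, and $C^*$ for the set of continuous linear functionals that are nonnegative on $C$.

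**Definition 2.1.** A map $G:K\to2^Y$ is *$C$-convex* if

$$G(ty+(1-t)z)\subseteq tG(y)+(1-t)G(z)-C,\quad\forall y,z\in K,\ t\in[0,1].$$

A set-valued map is *continuous* if it is upper and lower semicontinuous.

**Definition 2.2.** Let $H$ be a set of real functions on a product $Z\times L$. A point $x\in Z$ is *$H$-efficient* if, for every $y\in L$,

$$h(x,y)\le0\ \ \forall h\in H\quad\Longrightarrow\quad h(x,y)=0\ \ \forall h\in H.$$

**Lemma 2.3.** [7] *Let $K$ be compact, and let $f:K\times K\to\mathbb R$ be continuous, convex in the second argument and zero on the diagonal. Then some $x\in K$ satisfies $f(x,y)\ge0$ for all $y\in K$.*

**Lemma 2.4.** *Let $Z$ be a compact space and let $K$ be compact. Let $F:Z\times K\to2^Y$ be continuous, compact-valued and $C$-convex in the second argument. For $\phi\in C^*$ put $f_\phi(x,y)=\max\phi(F(x,y))$, and let*

$$H_F=co\{f_\phi:\ \phi\in C^*,\ |f_\phi|\le1\}.$$

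*Then every $h\in H_F$ is continuous, is convex in the second argument, and vanishes wherever $F=\{0\}$. If $x$ is $H_F$-efficient, then $F(x,y)\nsubseteq-C\setminus\{0\}$ for all $y\in K$.*

*Proof.* Each $f_\phi$ is continuous by Berge's maximum theorem, and hence bounded. It is convex in $y$ because $\phi\ge0$ on $C$, and it clearly vanishes where $F=\{0\}$.

Suppose that $F(x,y)\subseteq-C\setminus\{0\}$. Then $h(x,y)\le0$ for all $h\in H_F$. Each $v\in F(x,y)$ lies outside $C$, so some $\phi_v\in C^*$ satisfies $\phi_v(v)<0$. Finitely many of the open sets $\{\phi_v<0\}$ cover $F(x,y)$. The sum $\phi$ of the corresponding functionals is negative on $F(x,y)$, so $f_\phi(x,y)<0$. A positive multiple of $f_\phi$ belongs to $H_F$. Hence $x$ is not $H_F$-efficient. ∎

**Remark 2.5.** The map $F$ is *$C$-strongly pseudomonotone* if $F(x,y)\nsubseteq-C\setminus\{0\}$ implies $F(y,x)\subseteq-C$. Suppose that $F(x,y)=\{T(x)(y-x)\}$ has this property, that $T(\cdot)v$ is continuous for each $v$, and that $x\in\operatorname{int}K$. If $T(x)v\notin C$, then $F(x+tv,x)\nsubseteq-C$ for small $t>0$, and therefore $T(x)v\in-C$. Thus the range of $T(x)$ lies in $C\cup(-C)$. A subspace of dimension at least two stays connected when the origin is removed, so this range has dimension at most one.

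### Tame Convex Sets

In this subsection $X$ is a Banach space. For $B\subset X^*$ we put $B^\perp=\{z\in X: b(z)=0\ \forall b\in B\}$.

A convex set $W\subset X$ is *locally nonconical* if for all $u,y\in W$ there is $\rho>0$ such that

$$v+\tfrac12(y-u)\in W\quad\text{whenever } v\in W,\ \|v-u\|<\rho.$$

This notion, and its connection with the openness of linear maps, was studied by Akemann, Shell and Weaver [1]. We use the following weaker property.

**Definition 2.6.** A convex set $W\subset X$ is *fibre-open* if there is a family $\mathcal B$ of countable subsets of $X^*$ such that:

(i) every countable subset of $X^*$ is contained in a member of $\mathcal B$;

(ii) for all $u,y\in W$ and $\eta>0$ there is $\rho>0$ with the following property. Whenever $B\in\mathcal B$, $y-u\in B^\perp$, $v\in W$ and $\|v-u\|<\rho$, some $y'\in W$ satisfies $y'-v\in B^\perp$ and $\|y'-y\|<\eta$.

A compact convex set $K$ is *tame* if there is a continuous surjection $\pi:W\to K$, where $W$ is a weakly compact fibre-open convex set with its weak topology. The map $\pi$ need not be affine.

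**Lemma 2.7.** *The following nonempty sets are tame:*

(i) *weakly compact locally nonconical convex sets, in the weak topology;*

(ii) *order intervals $\{y:a\le y\le b\}$ in $L^p(\mu)$, in the weak topology, where $\mu$ is a probability measure, $1\le p<\infty$ and $a,b\in L^p(\mu)$;*

(iii) *metrizable compact convex sets;*

(iv) *countable products of tame sets.*

*Proof.* (i) Fix $u,y\in W$, and put $t_k=1-2^{-k}$ and $u_k=u+t_k(y-u)$. Apply the definition successively to the pairs $(u_0,y),\dots,(u_{k-1},y)$. This shows that $y'=v+t_k(y-u)$ belongs to $W$ for all $v\in W$ sufficiently close to $u$. Now $y'-v$ is a multiple of $y-u$, and

$$\|y'-y\|\le\|v-u\|+2^{-k}\|y-u\|.$$

Hence $W$ is fibre-open, with $\mathcal B$ the family of all countable subsets of $X^*$.

(ii) Order intervals in $L^p(\mu)$ are weakly compact. Given a countable set in the dual space, choose a countable algebra of sets whose generated $\sigma$-algebra $\mathcal F$ makes its members, $a$ and $b$ measurable. Add the indicator functions of that algebra to the given set. The resulting set $B$ satisfies $B^\perp=\{z:\mathbb E[z|\mathcal F]=0\}$. Let $\mathcal B$ consist of these sets.

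Let $u,v,y$ lie in the interval, with $y-u\in B^\perp$. Write $\bar u=\mathbb E[u|\mathcal F]=\mathbb E[y|\mathcal F]$ and $\bar v=\mathbb E[v|\mathcal F]$. With the convention $0/0=0$, put

$$y'=y+\frac{(\bar v-\bar u)_+}{b-\bar u}(b-y)-\frac{(\bar u-\bar v)_+}{\bar u-a}(y-a).$$

The two fractions take values in $[0,1]$ and have product zero, so $a\le y'\le b$. Moreover $\mathbb E[y'|\mathcal F]=\bar v$, and

$$\|y'-y\|_1=\|\bar v-\bar u\|_1\le\|v-u\|_p.$$

The $L^1$ and $L^p$ norms induce the same topology on the interval. Hence the interval is fibre-open.

(iii) If $N$ is a balanced open neighborhood of $0$ and $x\in K$, then $K\cap(x+N)$ is star-shaped about $x$. Thus $K$ is connected and locally connected. By the Hahn–Mazurkiewicz theorem it is a continuous image of $[0,1]$, which is locally nonconical.

(iv) It suffices to treat a product $W=\prod_jW_j$ of weakly compact fibre-open sets $W_j\subset X_j$. Rescale $W_j$ into the ball of radius $2^{-j}$, and regard $W$ as a subset of the $\ell^2$-sum of the $X_j$. Its weak topology is the product topology.

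Given a countable set of functionals on the sum, add to it, for each $j$, a member $B_j$ of the family for $W_j$ that contains all their $j$-th components. The enlarged set $B$ satisfies $B^\perp=\{z:z_j\in B_j^\perp\ \forall j\}$. To verify Definition 2.6(ii), use that property in sufficiently many initial coordinates, and put $y'_j=v_j$ in the others. ∎

**Example 2.8.** A convex set is locally nonconical if the midpoint of any two distinct points of it is an interior point. Closed half-spaces and closed affine subspaces are also locally nonconical, and the property passes to finite intersections; compare [1]. Hence a closed ball of a strictly convex reflexive space is tame. So is any nonempty intersection of such a ball with finitely many closed balls, half-spaces and affine subspaces.

**Example 2.9.** For any set $\Gamma$, the unit ball of $\ell^1(\Gamma)$ and its positive part are tame in the weak\* topology. They are the images of the unit ball of $\ell^2(\Gamma)$ under $x\mapsto(x_\gamma|x_\gamma|)_\gamma$ and $x\mapsto(x_\gamma^2)_\gamma$.

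## 3. Existence Results for Arbitrary Ordering Cones

The following lemma is the main step. We select a sequence of criteria and give them rapidly decreasing weights. The selection ensures that every criterion, selected or not, is imitated by infinitely many terms of the sequence. The subspaces of $X$ and $X^*$ in the proof come from the separable reduction method of Lindenstrauss [14] and Amir and Lindenstrauss [2].

**Lemma 3.1.** *Let $W$ be a nonempty weakly compact fibre-open convex subset of a Banach space $X$. Let $H$ be a nonempty set of functions $W\times W\to[-1,1]$ such that:*

(i) *$H$ is convex;*

(ii) *every $h\in H$ is jointly weakly continuous;*

(iii) *for every $h\in H$ there is $x\in W$ with $h(x,y)\ge0$ for all $y\in W$.*

*Then $W$ contains an $H$-efficient point.*

*Proof.* Let $\mathcal B$ be as in Definition 2.6. We construct functions $h_n\in H$ for $n\ge1$, and increasing sequences of countable $\mathbb Q$-linear subspaces $A_n\subset X$ and $B_n\subset X^*$ for $n\ge0$, such that:

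(a) $B_n$ is the rational span of a member of $\mathcal B$;

(b) every $b\in B_n$ attains its maximum over $W$ at a point of $W\cap A_n$;

(c) for $n\ge1$ and $a\in A_{n-1}$, some $b\in B_n$ satisfies $\|b\|\le1$ and $b(a)=\|a\|$;

(d) for $n\ge1$, $h_n(x,y)=h_n(x',y')$ whenever $x-x'$ and $y-y'$ lie in $B_n^\perp$.

By the Stone–Weierstrass theorem, every member of $H$ depends on only countably many functionals. Thus, however $h_n$ is chosen, we can arrange (a)–(d) by choosing first $B_n$ and then $A_n$. Put $A=\bigcup_nA_n$, $B=\bigcup_nB_n$, and let $V$ be the norm closure of $A$.

It remains to describe the choice of $h_n$. For a tuple $\mathbf b$ of functionals, $\mathbf b(x)$ denotes the tuple of their values at $x$. A *task* is a list $(\mathbf b,a,\psi,G,\varepsilon,\rho)$ in which, for some $r,s\geq 1$:

- $\mathbf b\in B^r$ and $a\in A$;
- $\psi$ is a polynomial with rational coefficients in $2r+2s$ variables;
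- $G\subset\mathbb R^s$ is a bounded open box with rational vertices;
- $\varepsilon$ and $\rho$ are positive rationals.

A *realization at step $n$* of this task is a pair $(h,\mathbf e)$, where $h\in H$ and $\mathbf e$ is an $s$-tuple of functionals of norm at most one vanishing on $A_{n-1}$, such that

$$\big|h(x,y)-\psi(\mathbf b(x),\mathbf e(x),\mathbf b(y),\mathbf e(y))\big|\le\varepsilon,\quad\forall x,y\in W, \tag{3.1}$$

and such that for every $v\in W$ with $\|v-a\|<\rho$ there is $y'\in W$ with

$$y'-v\in B_{n-1}^\perp,\qquad \mathbf e(y')\in G. \tag{3.2}$$

Only countably many tasks have their data in $A_n$ and $B_n$. By diagonal enumeration, we assign to each step $n$ a task with data in $A_{n-1}$ and $B_{n-1}$, so that every task is assigned to infinitely many steps. If the task of step $n$ has a realization at that step, we choose one and call it $(h_n,\mathbf e_n)$. Otherwise $h_n\in H$ is arbitrary. This completes the construction.

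**Claim 1:** *For every $y\in W$ there is $u\in W\cap V$ with $y-u\in B^\perp$.*

The image of $W\cap V$ under the evaluation map $X\to\mathbb R^B$ is nonempty, compact and convex. If it missed the image of $y$, some finite real combination $b$ of members of $B$ would satisfy $b(y)>\max_{W\cap V}b$. As $W$ is bounded, we may take the coefficients rational. Then $b\in B$, contrary to (b).

**Claim 2:** *The members of $B$, together with the functionals vanishing on $V$, separate the points of $X$.*

A vector $z$ annihilated by all these functionals belongs to $V\cap B^\perp$. By (c), $\|a\|\le\|a-z\|$ for every $a\in A$. Letting $a\to z$ gives $z=0$.

Now put

$$\lambda_n=\frac{n}{(n+1)!},\qquad g=\sum_{n\ge1}\lambda_nh_n,$$

so that $\sum_{k>n}\lambda_k=\lambda_n/n$. Each partial sum of $g$ is a positive multiple of a member of $H$. Apply (iii) to the partial sums and take a weak cluster point. By uniform convergence, we obtain $x_0\in W$ with

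$$g(x_0,y)\ge0,\quad\forall y\in W. \tag{3.3}$$

By Claim 1 and (d), we may assume that $x_0\in W\cap V$.

**Claim 3:** *If $y\in W$ and $h_n(x_0,y)\le0$ for all $n$, then $h(x_0,y)\ge0$ for every $h\in H$.*

Fix $h\in H$ and a rational $\varepsilon>0$. By Claim 2 and the Stone–Weierstrass theorem, (3.1) holds for some rational polynomial $\psi$, some tuple $\mathbf b$ from $B$, and some tuple $\mathbf e$ of functionals of norm at most one vanishing on $V$. Since $\mathbf e(x_0)=0$, there is a rational box $G$ containing $\mathbf e(y)$ such that

$$\psi(\mathbf b(x_0),0,\mathbf b(y),c)\le h(x_0,y)+2\varepsilon,\quad\forall c\in G. \tag{3.4}$$

Choose $\eta>0$ so that $\|y'-y\|<\eta$ implies $\mathbf e(y')\in G$. Let $u$ correspond to $y$ as in Claim 1. Choose a rational $\rho>0$ such that Definition 2.6(ii) holds for $u,y,\eta$ with radius $2\rho$. Finally choose $a\in A$ with $\|u-a\|<\rho$.

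The pair $(h,\mathbf e)$ realizes the task $(\mathbf b,a,\psi,G,\varepsilon,\rho)$ at every step $n$. Indeed, $y-u\in B_{n-1}^\perp$, and $\|v-a\|<\rho$ implies $\|v-u\|<2\rho$. So (3.2) follows from (a) and Definition 2.6(ii).

Consequently, for infinitely many $n$, the tuple $\mathbf b$ lies in $B_{n-1}$ and $(h_n,\mathbf e_n)$ realizes this task at step $n$. For these $n$, apply (3.2) with $v=u$. We obtain $y_n\in W$ with

$$y_n-y\in B_{n-1}^\perp,\qquad\mathbf e_n(y_n)\in G.$$

By (d), $h_k(x_0,y_n)=h_k(x_0,y)\le0$ for $k<n$. Therefore (3.3) gives

$$0\le g(x_0,y_n)\le\lambda_nh_n(x_0,y_n)+\lambda_n/n.$$

Also $\mathbf b(y_n)=\mathbf b(y)$. Every component of $\mathbf e_n(x_0)$ has absolute value at most $\operatorname{dist}(x_0,A_{n-1})$, which tends to zero. Using (3.1) for $(h_n,\mathbf e_n)$, the uniform continuity of $\psi$ on bounded sets, and (3.4), we find

$$\begin{aligned}-\frac1n\le h_n(x_0,y_n)&\le\psi(\mathbf b(x_0),\mathbf e_n(x_0),\mathbf b(y),\mathbf e_n(y_n))+\varepsilon\\&\le h(x_0,y)+3\varepsilon+o(1).\end{aligned}$$

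Let $n\to\infty$ and then $\varepsilon\to0$. This proves Claim 3, which shows that $x_0$ is $H$-efficient. ∎

**Theorem 3.2.** *Let $K$ be a tame compact convex set, and let $C$ be any closed convex pointed cone in a Hausdorff locally convex space $Y$. Suppose that $F:K\times K\to2^Y$ satisfies:*

(i) *$F(x,x)=\{0\}$ for all $x\in K$;*

(ii) *$F$ is continuous and has compact values;*

(iii) *$F(x,\cdot)$ is $C$-convex for all $x\in K$.*

*Then there is $x_0\in K$ such that*

$$F(x_0,y)\nsubseteq-C\setminus\{0\},\quad\forall y\in K.$$

*Proof.* Let $\pi:W\to K$ be as in Definition 2.6, and put $H=\{h\circ(\pi\times\pi):h\in H_F\}$. By Lemmas 2.3 and 2.4 and the surjectivity of $\pi$, the set $H$ satisfies the hypotheses of Lemma 3.1. Let $w\in W$ be $H$-efficient. Then $x_0=\pi(w)$ is $H_F$-efficient, and Lemma 2.4 completes the proof. ∎

**Remark 3.3.** As in [12, 13, 15], conditions (i) and (iii) need only be imposed at points of a self-segment-dense set $D$. This means that $D$ is dense in $K$ and that $D\cap[y,z]$ is dense in $[y,z]$ for all $y,z\in D$. By continuity, the functions $f_\phi$ then vanish on the whole diagonal and are convex in the second argument on all of $K$. The proof uses (i) and (iii) only through these two facts.

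**Theorem 3.4.** *Let $K$ be a nonempty closed convex locally nonconical subset of a reflexive Banach space $X$, for example $K=X$. Suppose that $F:K\times K\to2^Y$ satisfies:*

(i) *$F(x,x)=\{0\}$ for all $x\in K$;*

(ii) *$F$ has compact values and is continuous for the weak topology on each bounded subset of $K\times K$;*

(iii) *$F(x,\cdot)$ is $C$-convex for all $x\in K$;*

(iv) *there is $r>0$ such that, for every $x\in K$ with $\|x\|>r$, some $y\in K$ with $\|y\|\le r$ satisfies $F(x,y)\subseteq-C$.*

*Then there is $x_0\in K$ such that*

$$F(x_0,y)\nsubseteq-C\setminus\{0\},\quad\forall y\in K.$$

*Proof.* Every reflexive Banach space has an equivalent strictly convex norm $|\cdot|$, by [14]. Choose $R$ so that $\|x\|\le r$ implies $|x|<R$. The set $K_0=\{x\in K:|x|\le R\}$ is nonempty, weakly compact and locally nonconical. By Lemma 2.7 and Theorem 3.2, the problem on $K_0$ has a solution $x_0$.

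By (i) or (iv), there is $y_0\in K$ with $|y_0|<R$ and $F(x_0,y_0)\subseteq-C$. Suppose that $F(x_0,y)\subseteq-C\setminus\{0\}$ for some $y\in K$. For small $t>0$, the point $y_t=ty+(1-t)y_0$ lies in $K_0$. Since $C$ is pointed,

$$F(x_0,y_t)\subseteq tF(x_0,y)+(1-t)F(x_0,y_0)-C\subseteq-C\setminus\{0\},$$

which contradicts the choice of $x_0$. ∎

**Corollary 3.5.** *Let $X$ and $Y$ be Banach spaces, and let $C\subset Y$ be any closed convex pointed cone. Let $K\subset X$ be tame in the weak topology, for example a closed ball when $X$ is reflexive and strictly convex. If $T:K\to L(X,Y)$ is continuous from the weak topology to the operator norm, then there is $x_0\in K$ such that*

$$T(x_0)(y-x_0)\notin-C\setminus\{0\},\quad\forall y\in K.$$

*Proof.* Give $Y$ its weak topology, in which $C$ is still closed. For $\phi\in Y^*$, the map $x\mapsto\phi\circ T(x)$ is weak-to-norm continuous. Since $K$ is bounded, $\phi(T(x)(y-x))$ is jointly weakly continuous. Theorem 3.2 therefore applies to $F(x,y)=\{T(x)(y-x)\}$. ∎

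## 4. Product Sets and Systems of Strong Vector Equilibrium Problems

Theorem 3.2 covers countable products of tame sets. In a system, each problem tests only one factor of the product. If the factors are metrizable, the index set may then be arbitrary.

**Theorem 4.1.** *Let $P$ be a nonempty set. For $p\in P$, let $K_p$ be a nonempty metrizable compact convex subset of a Hausdorff topological vector space, and let $C_p$ be a closed convex pointed cone in a Hausdorff locally convex space $Y_p$. Put $K=\prod_pK_p$. Suppose that each $F_p:K\times K_p\to2^{Y_p}$ satisfies:*

(i) *$F_p(x,x_p)=\{0\}$ for all $x\in K$;*

(ii) *$F_p$ is continuous and has compact values;*

(iii) *$F_p(x,\cdot)$ is $C_p$-convex for all $x\in K$.*

*Then there is $x\in K$ such that*

$$F_p(x,y)\nsubseteq-C_p\setminus\{0\},\quad\forall p\in P,\ \forall y\in K_p.$$

*Proof.* Put $H_p=H_{F_p}$, and regard these sets as labelled by $p$, hence disjoint. For $h\in H_p$ write $h[x]=h(x,\cdot)$. This is a continuous function of $x$ with values in the separable Banach space $\mathcal C(K_p)$ of continuous functions on $K_p$. We use the same notation for finite tuples, with the maximum norm on the corresponding product space.

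Call a pair $(Q,Z)$, with $Q\subset P$ and $Z\subset K$ nonempty and closed, *admissible* if:

(a) every $x\in Z$ is $H_p$-efficient for every $p\in Q$;

(b) for every finite $S\subset P\setminus Q$ and every choice of $c_q\in H_q$, $q\in S$, some $x\in Z$ satisfies $c_q[x]\ge0$ for all $q\in S$.

The pair $(\emptyset,K)$ is admissible. To see this, apply Lemma 2.3 to $\sum_{q\in S}c_q(x,y_q)$, and test with points $y$ that differ from the solution in one coordinate.

Order the admissible pairs by increasing $Q$ and decreasing $Z$. By compactness, every chain has an upper bound. Let $(Q,Z)$ be maximal. By Lemma 2.4, it is enough to prove that $Q=P$. Suppose that there is $p_0\in P\setminus Q$.

We construct increasing finite sets $P_n\subset P\setminus Q$ and $M_n\subset\bigcup_{p\in P_n}H_p$. When an index $p$ enters, it receives a function $d_p\in H_p$, which is put into $M_n$, and a number $\varepsilon_p>0$. Begin with $P_0=\{p_0\}$, $d_{p_0}=0$, $\varepsilon_{p_0}=1$ and $M_0=\{d_{p_0}\}$. Write $P'=\bigcup_nP_n$ and $M=\bigcup_nM_n$.

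A *task* consists of a finite tuple $\mathbf a$ from $M$, indices $p_1,\dots,p_s\in P'$, a rational $\varepsilon>0$, and a nonempty finite set $\Omega$. Here $\Omega$ is taken from a fixed countable dense subset of the product of the spaces $\mathcal C(K_p)$ corresponding to $\mathbf a$ and to $p_1,\dots,p_s$.

A *realization at step $n$* consists of a tuple $\mathbf b\in\prod_jH_{p_j}$, a finite set $S\subset P\setminus(Q\cup P_{n-1})$, and functions $c_q\in H_q$, $q\in S$, such that the set

$$\{(\mathbf a[x],\mathbf b[x]):\ x\in Z,\ c_q[x]\ge-\varepsilon\ \ \forall q\in S\} \tag{4.1}$$

is within Hausdorff distance $\varepsilon$ of $\Omega$. The set (4.1) is compact, and it is nonempty by (b).

By diagonal enumeration, treat each task at some step after its data have appeared. If it has a realization at that step, choose one. Add the components of $\mathbf b$ to $M_n$, add $S$ to $P_n$, and put $(d_q,\varepsilon_q)=(c_q,\varepsilon)$ for $q\in S$. If it has none, change nothing.

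For $p\in P'$, list $M\cap H_p$ as $(m_{p,k})_{k\ge1}$, with repetitions allowed, and put

$$g_p=d_p+\varepsilon_p\sum_{k\ge1}2^{-k}m_{p,k}.$$

Apply (b) to the normalized $n$-th partial sums for $p\in P_n$, and take a cluster point. This gives $\bar x\in Z$ with $g_p[\bar x]\ge0$ for all $p\in P'$. In particular,

$$d_p[\bar x]\ge-\varepsilon_p,\quad\forall p\in P'. \tag{4.2}$$

Define

$$L_p=\{y\in K_p:\ m(\bar x,y)\le0\ \ \forall m\in M\cap H_p\}.$$

Since $g_p[\bar x]\ge0$, every $m[\bar x]$ with $m\in M\cap H_p$ vanishes on $L_p$.

Let $Z'$ be the closed set of all $x\in Z$ such that $m[x]=m[\bar x]$ for all $m\in M$, and $h[x]=0$ on $L_p$ for all $p\in P'$ and $h\in H_p$.

**Claim:** *The pair $(Q\cup P',Z')$ is admissible.*

Let $x\in Z'$ and $p\in P'$. If $h(x,y)\le0$ for all $h\in H_p$, then $y\in L_p$, so all these values are zero. This proves (a).

For (b), fix a finite, possibly empty, set $S\subset P\setminus(Q\cup P')$ and functions $c_q\in H_q$, $q\in S$. Take a finite tuple $\mathbf a$ from $M$, a tuple $\mathbf b\in\prod_jH_{p_j}$ with $p_j\in P'$, and a rational $\varepsilon>0$. Choose $\Omega$ within Hausdorff distance $\varepsilon$ of (4.1).

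The resulting task has a realization at every step, so the construction chose one, say with tuple $\mathbf b'$. By (4.2), the point $(\mathbf a[\bar x],\mathbf b'[\bar x])$ belongs to the set (4.1) of the chosen realization. It is therefore within $2\varepsilon$ of our set (4.1). Each $b'_j$ belongs to $M$, so $b'_j[\bar x]$ vanishes on $L_{p_j}$. Hence some $x\in Z$ satisfies

$$c_q[x]\ge-\varepsilon\ \ (q\in S),\qquad\|\mathbf a[x]-\mathbf a[\bar x]\|\le2\varepsilon,\qquad|b_j[x]|\le2\varepsilon\ \text{ on }L_{p_j}\ \ (j\le s).$$

These conditions define nonempty closed subsets of $Z$, which decrease as the tuples grow and $\varepsilon$ decreases. By compactness they have a common point. That point lies in $Z'$ and satisfies $c_q[x]\ge0$ for all $q\in S$.

The claim contradicts the maximality of $(Q,Z)$. Hence $Q=P$. ∎

**Remark 4.2.** Let $u_p:K\to Y_p$ be continuous, with $-u_p$ being $C_p$-convex in the $p$-th variable. Apply Theorem 4.1 to $F_p(x,y)=\{u_p(x)-u_p(y,x_{-p})\}$, where $(y,x_{-p})$ is $x$ with its $p$-th coordinate replaced by $y$. We obtain a strategy profile at which no player can improve in the order given by $C_p$. This extends the existence of Shapley's equilibria for vector payoffs [16] to arbitrarily many players with metrizable compact convex strategy sets, each having arbitrarily many criteria.

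## 5. Convex Bodies and Problems without Strong Solutions

We now show that Theorem 3.2 and Corollary 3.5 fail without a hypothesis on the domain. The construction uses the one-dimensional Kantorovich duality between measures and Lipschitz functions. It gives each possible atom of a measure its own coordinate, in the manner of the Alexandroff duplicate.

In this section $\Gamma=[0,1]$, the vectors $e_\gamma$ form the standard basis of $\ell^2(\Gamma)$, and

$$Y=\mathbb R\oplus\ell^2(\Gamma),\qquad\phi_\gamma(t,z)=t+z_\gamma,\qquad C=\{v\in Y:\phi_\gamma(v)\ge0\ \ \forall\gamma\in\Gamma\}.$$

The functionals $\phi_\gamma$ separate the points of $Y$. Thus $C$ is a closed convex pointed cone, and $(1,0)$ lies in its norm interior. A vector $v$ belongs to $-C\setminus\{0\}$ exactly when all $\phi_\gamma(v)$ are nonpositive and at least one is negative.

**Theorem 5.1.** *Let $X$ be a Hilbert space of dimension $2^{\aleph_0}$, with closed unit ball $U$, and let $\varepsilon>0$. There are a closed convex symmetric set $K\subset X$ and an affine map $T:X\to L(X,Y)$ such that:*

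(i) *$U\subset K\subset(1+\varepsilon)U$;*

(ii) *$T$ is weak-to-norm continuous on bounded sets;*

(iii) *$(T(x)-T(y))(x-y)=0$ for all $x,y\in X$, so that $T$ is monotone;*

(iv) *for every $x\in K$ there is $y\in K$ with $T(x)(y-x)\in-C\setminus\{0\}$.*

*Proof.* Give the Borel probability measures on $[0,1]$ their weak\* topology. For such a measure $\mu$, put $u_\mu(s)=s-\mu([0,s])$. If $w\in L^2[0,1]$ and $\theta(s)=\int_0^sw$, then Fubini's theorem gives

$$\langle w,u_\mu\rangle=\int\theta\,d\mu-\int_0^1\theta(s)\,ds. \tag{5.1}$$

By (5.1), the $k$-th coefficient of $u_\mu$ in the orthonormal cosine basis is continuous in $\mu$, and has absolute value at most $1/k$ for $k\ge1$. Let $D$ be the compact self-adjoint operator that multiplies the $k$-th coefficient by $(k+1)^{-1/4}$. Then $\mu\mapsto\xi_\mu=D^{-1}u_\mu$ is an affine, injective, bounded and weakly continuous map into $L^2[0,1]$.

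In $X_0=L^2[0,1]\oplus L^2[0,1]\oplus\ell^2(\Gamma)$, define

$$K_0=\{(\xi_\mu,w,z):\ \mu\text{ a probability measure},\ |w|\le1,\ 0\le z_\gamma\le\mu(\{\gamma\})\ \ \forall\gamma\}.$$

This set is convex and bounded, since $\sum_\gamma z_\gamma\le1$. It is weakly compact because each function $\mu\mapsto\mu(\{\gamma\})$ is upper semicontinuous.

The operator $J(\xi,w,z)=(Dw,-D\xi,0)$ is compact and skew-adjoint. For $x=(\xi_\mu,w,z)$ and $x'=(\xi_{\mu'},w',z')$ in $K_0$, put

$$\begin{aligned}f_\gamma(x,x')&=\langle Jx,x'-x\rangle-\tfrac14(z'_\gamma-z_\gamma)\\&=\langle w,u_{\mu'}\rangle-\langle w',u_\mu\rangle-\tfrac14(z'_\gamma-z_\gamma).\end{aligned}$$

**Claim:** *For every $x\in K_0$ there is $x'\in K_0$ such that all $f_\gamma(x,x')$ are nonpositive and at least one is negative.*

If $w$ does not maximize $\langle\cdot,u_\mu\rangle$ subject to $|w|\le1$, replace it by a maximizer and keep $\mu$ and $z$. Then all $f_\gamma(x,x')$ are negative. We may therefore assume that $w=\operatorname{sgn}u_\mu$ almost everywhere on $\{u_\mu\ne0\}$.

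Let $\beta$ minimize $\theta(s)=\int_0^sw$ on $[0,1]$, and put $q=\theta-\theta(\beta)\ge0$. We first show that

$$q(\gamma)\ge\tfrac12\mu(\{\gamma\})\ge\tfrac12z_\gamma,\quad\forall\gamma\in\Gamma. \tag{5.2}$$

Let $m=\mu(\{\gamma\})>0$. The numbers $\mu([0,\gamma])-\gamma$ and $\gamma-\mu([0,\gamma))$ have sum $m$. If the first is at least $m/2$, then $u_\mu<0$ on $(\gamma,\gamma+m/2)\subset[0,1]$, so $\theta(\gamma+m/2)=\theta(\gamma)-m/2$. If the second is at least $m/2$, then $u_\mu>0$ on $(\gamma-m/2,\gamma)\subset[0,1]$, so $\theta(\gamma-m/2)=\theta(\gamma)-m/2$. In both cases (5.2) follows.

We keep $w'=w$. By (5.1),

$$f_\gamma(x,x')=\int q\,d(\mu'-\mu)-\tfrac14(z'_\gamma-z_\gamma).$$

Let $\sigma=\sum_\gamma z_\gamma$. If $\sigma<1$, take

$$\mu'=\sum_\gamma z_\gamma\delta_\gamma+(1-\sigma)\delta_\beta,\qquad z'=z+(1-\sigma)e_\beta.$$

Then $x'\in K_0$ and $\int q\,d\mu'=\sum_\gamma z_\gamma q(\gamma)\le\int q\,d\mu$. Hence all $f_\gamma(x,x')\le0$, and $f_\beta(x,x')<0$.

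If $\sigma=1$, choose a finite set $\Delta\subset\{\gamma:z_\gamma>0\}$ with $\sum_{\gamma\in\Delta}z_\gamma>1/2$. Put $t=\min_{\gamma\in\Delta}z_\gamma$ and

$$\mu'=\mu+t\sum_{\gamma\in\Delta}(\delta_\beta-\delta_\gamma),\qquad z'=z+t\sum_{\gamma\in\Delta}(e_\beta-e_\gamma).$$

Again $x'\in K_0$. By (5.2), $\int q\,d(\mu'-\mu)<-t/4$, while $z'_\gamma-z_\gamma\ge-t$ for every $\gamma$. Thus all $f_\gamma(x,x')<0$. This proves the claim.

We now make a small copy of $K_0$ into a face of a convex body. Identify $X$ with $\mathbb R\oplus X_0$, and choose $\kappa>0$ with $\kappa\|x\|\le\varepsilon/2$ on $K_0$. Put

$$K_1=\{(1+\varepsilon/2,\ \kappa x):x\in K_0\},\qquad K=co\big(U\cup K_1\cup(-K_1)\big).$$

The set $K$ is symmetric, weakly compact and convex, and it satisfies (i). Let $\Pi:X_0\to\ell^2(\Gamma)$ be the coordinate projection. For a constant $\Lambda>0$, define

$$T(\tau,x)(\tau',v)=\Big(\langle Jx,v\rangle-\Lambda\tau',\ -\frac\kappa4\Pi v\Big).$$

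Properties (ii) and (iii) hold because $J$ is compact and skew-adjoint.

If $\tilde x,\tilde x'\in K_1$ correspond to $x,x'\in K_0$, then

$$\phi_\gamma\big(T(\tilde x)(\tilde x'-\tilde x)\big)=\kappa^2f_\gamma(x,x').$$

So the claim gives (iv) at every point of $K_1$.

Any $x\in K\setminus K_1$ has the form $(1-s)x_1+sx_2$, with $0<s\le1$, $x_1\in K_1$ and $x_2\in co(U\cup(-K_1))$. The first coordinate of $x_1-x_2$ is at least $\varepsilon/2$. Since $K$ is bounded,

$$\phi_\gamma\big(T(x)(x_1-x)\big)\le s\,(M-\Lambda\varepsilon/2),$$

with a constant $M$ that is independent of $\gamma$, $\Lambda$ and the points involved. Taking $\Lambda>2M/\varepsilon$ gives (iv) at these points too. ∎

By Corollary 3.5, the same operator $T$, like every weak-to-norm continuous operator, has a strong solution on $U$ and on $(1+\varepsilon)U$. Theorem 5.1 also shows that metrizability cannot be omitted from Theorem 4.1, even when $P$ has one element.

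**Remark 5.2.** Norm continuity of $T$ would not suffice in Corollary 3.5. On the unit ball of $\ell^2(\Gamma)$, take $T(x)v=(\langle x,v\rangle,-v/2)$. If $\|x\|=1$, put $y=0$. If $\|x\|<1$, put $y=x+te_\beta$, where $x_\beta=0$ and $t>0$ is small. In both cases $T(x)(y-x)\in-C\setminus\{0\}$.
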